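# How Much Storage Does a Change of Basis Need? Tight Trade-offs for Up-front Reparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reparameterization by the expected gradient outer product (EGOP) speeds up optimization with a change of basis that is computed once and then stored. A dense basis is too large to keep, so low-rank, block and Kronecker substitutes are used. We determine what *any* stored description of curvature can achieve, assuming that the Hessian met during optimization is within a factor of two of the matrix that was described.

Normalize the smallest eigenvalue to one. Let $k(\tau)$ count the eigenvalues above $\tau$, and let $s(\tau)$ be the stable rank of the spectrum clipped at $\tau$. In dimension $d$, we show that $\tilde O(k(\tau)s(\tau))$ bits suffice to halve the error in $\tilde O(\sqrt\tau)$ gradient evaluations. Conversely, with fewer than $k(\tau)(k(\tau)+d/\tau)$ bits, every deterministic optimizer needs $\min\{k(\tau),\sqrt\tau\}$ evaluations, up to subpolynomial factors. This holds on quadratics, with exact gradients and unlimited working memory.

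The bounds match for every power-law spectrum and every storage budget. They also give a sharp threshold: at condition number $\kappa$, even $d^2/\kappa^{o(1)}$ bits yield no polynomial worst-case improvement over conjugate gradients.

## 1 Introduction

The speed of Adagrad and Adam depends on the coordinates in which they run. DePavia et al. [1] propose to estimate the EGOP matrix $\mathbb E[\nabla f(\theta)\nabla f(\theta)^\top]$ before training and to optimize in its eigenbasis. They relate the benefit to spectral decay, which they measure by a stable rank.

The basis has $d^2$ entries. To reach large models, [1] keeps only leading eigenvectors or diagonal blocks, while Shampoo and SOAP keep Kronecker factors [2, 3]. The trade-off between the cost of reparameterization and the gain in convergence is left open in [1]. We study its storage component:

> ***If $S$ bits about the curvature may be stored in advance, in any format, how many gradient evaluations does optimization still require?***

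**Contributions.** **(1)** We give a sparse reparameterization that stores $\tilde O(s(\tau))$ numbers per stiff direction instead of $d$, and that applies to non-quadratic objectives. **(2)** We prove lower bounds for all encodings and all deterministic optimizers. These are the main results. **(3)** We obtain the exact exponents of the trade-off for eigenvalues $(d/i)^\alpha$. For $\alpha\ge1$, the optimal storage-dependent term is the square root of the one obtained by storing eigenvectors. **(4)** We show that storing eigenvectors is nearly optimal for removing spikes above a flat bulk.

### 1.1 Related Work

**Exploiting spectral decay.** On quadratics, $k(\tau)+O(\sqrt\tau)$ steps of conjugate gradients halve the error with nothing stored [4]. Liu et al. [5] develop related spectrum-dependent rates. Our upper bound combines deflation [6], variable projection [7] and pivoted Cholesky [8]. The closest algorithm is that of Lok and Rebrova [9], who eliminate pivot coordinates in a linear system and keep a dense factor. Balabanov et al. [10] can avoid storing a deflation basis by applying it through products with the matrix itself. Theorem 2 limits such savings when the curvature may change after preprocessing.

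**Oracle lower bounds.** Without stored information, conjugate gradients is optimal among deterministic methods [11] and among randomized ones [12, 13, 14]. These results do not allow preprocessing. A memory bound for encoded preconditioners in stochastic linear regression appears in [15], for a specified class of methods.

**Memory and preprocessing.** Lower bounds under limited *working* memory are known for nonsmooth optimization and for feasibility problems [16, 17, 18, 19]. We borrow two ideas from this line. One is to count robustly independent vectors near a hidden kernel [16]. The other is to stack independent random levels [17]. Our optimizer has unlimited working memory, and our answers must be exact gradients of a single quadratic.

The standard argument against preprocessing solves many instances until their queries exhaust the input [20]. It bounds only the product of storage and query count. Sharp exponents require removing that loss.

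### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_H^2=x^\top Hx$, and $x(i)$ for the $i$th entry of $x$. The orthogonal projector onto a subspace $\mathcal K$ is $\Pi_{\mathcal K}$, and $\Pi^\perp_{\mathcal K}=I-\Pi_{\mathcal K}$. The positive part of a symmetric matrix $X$ is $X_+$.

For $K\succeq0$, the Nyström approximation $K\langle\mathcal K\rangle=K^{1/2}\Pi_{K^{1/2}\mathcal K}K^{1/2}$ is determined by the action of $K$ on $\mathcal K$. It satisfies
$$x^\top(K-K\langle\mathcal K\rangle)x=\min_{y\in\mathcal K}\|x-y\|_K^2.\tag{1}$$
Adding one vector to $\mathcal K$ adds to $K\langle\mathcal K\rangle$ a PSD matrix of rank at most one.

For $x\ge16$ we put $W(x)=\exp(C\sqrt{\ln x\,\ln\ln x})=x^{o(1)}$. The absolute constant $C$ may differ between statements.

## 2 Reparameterization with Bounded Storage

Consider a quadratic with Hessian $A$, sampled with identity covariance around its minimizer. Its EGOP is $A^2$, and its stable rank in the sense of [1] is $\operatorname{tr}A/\|A\|$. We therefore let the up-front phase see a reference matrix $A$ exactly. The objective that is optimized later only has to resemble $A$, since curvature changes with the data and along the trajectory.

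**Assumption 1.** The objective is twice continuously differentiable, and $A\preceq\nabla^2f(\theta)\preceq2A$ for all $\theta\in\mathbb R^d$.

An *$(S,T)$-scheme* for a set $\mathcal A$ of matrices has two parts. The *encoder* is an arbitrary map $\mathcal A\to\{0,1\}^S$. The *optimizer* is a deterministic Borel procedure that receives this string, evaluates $(f,\nabla f)$ at no more than $T$ points, and returns $\hat\theta$. For every $A\in\mathcal A$ and every $f$ satisfying Assumption 1, we require
$$f(\hat\theta)-\min f\le\tfrac12\big(f(0)-\min f\big).\tag{2}$$
A *quadratic scheme* must satisfy (2) only for quadratic $f$. Restarting a scheme gives relative error $\epsilon$ in $T\lceil\log_2(1/\epsilon)\rceil$ evaluations.

The string describes curvature only, since otherwise it could store the minimizer. The model includes any stored basis followed by Adagrad, Adam, SOAP or a quasi-Newton method, run deterministically. It includes periodic re-estimation if the extra gradients are counted in $T$.

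Algorithm 1 resembles the auxiliary variable method of [1], with a sparse matrix $B$ in place of the leading eigenvectors. Here $\mathbb R^J$ is the subspace of vectors supported on $J$.

**Algorithm 1: Sparse auxiliary variable reparameterization**

1. **Input:** $I\preceq A\preceq\kappa I$ and a threshold $\tau\ge1$. Set $J=\emptyset$.
2. While $\operatorname{tr}(A-A\langle\mathbb R^J\rangle-\tau I)_+>\tau$, add to $J$ the index that decreases this trace the most.
3. Let $U$ hold the left singular vectors of $\Pi_{A^{1/2}\mathbb R^J}A^{1/2}$ whose singular values exceed $\sqrt\tau$.
4. **Store** $B$, obtained by rounding the entries of $A^{-1/2}U$ to multiples of $1/(10d\kappa)$. Its rows outside $J$ vanish.
5. **Optimize** $F(w)=\min_cf(w+Bc)$ over $w\perp\operatorname{range}(B)$ by Nesterov's method, solving for $c$ by gradient descent. Return the final $w+Bc$.

## 3 Convergence Guarantees under Bounded Storage

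Fix $d\ge16$ and a spectrum $\kappa=\lambda_1\ge\dots\ge\lambda_d=1$. Let $\mathcal A(\lambda)$ be the set of matrices $A\succeq I$ with $\lambda_i(A)\le\lambda_i$ for all $i$. For $\tau\in[1,\kappa]$ define
$$k(\tau)=\#\{i:\lambda_i>\tau\},\qquad s(\tau)=\sum_{i=1}^d\min\{1,\lambda_i/\tau\}.$$
The stable rank is $s(\kappa)$.

**Theorem 1 (Upper bound).** *For every $\tau\in[1,\kappa]$, Algorithm 1 is an $(S,T)$-scheme for $\mathcal A(\lambda)$ with*
$$S=O\big(k(\tau)\,s(\tau)\log^2(d\kappa)\big),\qquad T=O\big(\sqrt\tau\log(2\kappa)\big).$$

**Theorem 2 (Lower bound).** *For every $\tau\in[1,\kappa]$ and every quadratic $(S,T)$-scheme for $\mathcal A(\lambda)$,*
$$S\le\frac{k(\tau)\big(k(\tau)+d/\tau\big)}{W(d\kappa)}\quad\Longrightarrow\quad T+1\ge\frac{\min\{k(\tau),\sqrt\tau\}}{W(d\kappa)}.$$

The minimum is unavoidable, because conjugate gradients removes $k$ outliers in $k$ steps. The two storage thresholds agree up to subpolynomial factors whenever $s(\tau)\le(d\kappa)^{o(1)}(k(\tau)+d/\tau)$. This covers spiked spectra and all power laws $\lambda_i=\max\{1,\kappa i^{-\alpha}\}$.

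Theorem 2 combines two separate obstructions. The first is the cost of describing the geometry inside the stiff subspace.

**Theorem 3.** *Let $\tau\ge16$. Every quadratic $(S,T)$-scheme for $\{A\in\mathbb R^{n\times n}:I\preceq A\preceq\tau I\}$ with $S\le n^2/W(\tau)$ satisfies*
$$T+1\ge\min\{n,\sqrt\tau\}/W(\tau).$$

With $O(n^2\log(n\tau))$ bits one can store $A$ and use $O(1)$ evaluations. With no bits, $O(\min\{n,\sqrt\tau\})$ evaluations suffice on quadratics. Theorem 3 says that the whole polynomial gain occurs at essentially quadratic storage.

The second obstruction is the cost of locating the stiff subspace in $\mathbb R^d$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $d\ge16$, $\tau\ge1$, $1\le k\le cd/(\tau\ln^4d)$ and $S\le ckd/(\tau\ln^4d)$. Every quadratic $(S,T)$-scheme for*
$$\{A\in\mathbb R^{d\times d}:I\preceq A\preceq2\tau I,\ \operatorname{rank}(A-I)\le k\}$$
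*satisfies $T+1\ge c\min\{k/\ln d,\sqrt\tau\}$.*

To prove Theorem 3, we sum independent random matrices at scales $M,M^2,\dots,M^L$. The slack in Assumption 1 lets an adversary hide a level until the queries have small energy at all stiffer levels. Each new direction at one level then costs nearly $\sqrt M$ directions at the level above. The stored bits are compared with each level separately, which avoids losing a factor of $T$.

To prove Theorem 4, an adversary erases small correlations between the queries and the stiff subspace. Large correlations cost stored bits, and each has a limited effect on a polynomial inequality. All proofs are in Appendix A.

## 4 Consequences for EGOP Spectral Decay

**Corollary 5 (Power laws).** *Fix $\alpha>0$, and let $\lambda_i=(d/i)^\alpha$ and $1\le S\le d^2$. The least $T$ for which $\mathcal A(\lambda)$ has a quadratic $(S,T)$-scheme satisfies*
$$T+1=d^{\pm o(1)}\min\Big\{d^{\frac{\alpha}{\alpha+2}},\ \Big(\frac{d^2}{S}\Big)^{\gamma}\Big\},\qquad
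\gamma=\begin{cases}\alpha/4,&\alpha\ge1,\\ \alpha/(2+2\alpha),&\alpha\le1.\end{cases}$$
*The second term is attained for all objectives satisfying Assumption 1.*

**Leading eigenvectors.** A budget of $S$ bits holds about $S/d$ dense eigenvectors. Deflating them and accelerating gives $(d^2/S)^{\alpha/2}$ evaluations, and $\gamma<\alpha/2$ for every $\alpha$. For example, take $\alpha=2$ and $S=d^{3/2}$. Eigenvectors give $d^{1/2}$ evaluations, the same as conjugate gradients alone, while the optimum is $d^{1/4\pm o(1)}$.

**Spikes above a flat bulk.** Suppose that $k$ eigenvalues equal $\kappa$ and the rest equal one, with $k$ and $\kappa$ fixed positive powers of $d$. By Theorem 2, reaching $d^{o(1)}$ evaluations takes $kd^{1-o(1)}$ bits. In this regime no encoding is polynomially smaller than the $k$ eigenvectors kept in [1].

**Kronecker and block bases.** A Kronecker basis for a square weight matrix has $O(d)$ entries. A block basis with blocks of size $d^{1-\epsilon}$ has $d^{2-\epsilon}$ entries. At polylogarithmic precision and polynomial $\kappa$, Theorem 3 applies to both. Their worst-case gain over conjugate gradients is subpolynomial, however they are fitted and whichever deterministic optimizer follows.

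## 5 Conclusions and Limitations

For the spectra above, a stiff direction costs about as many bits as the clipped stable rank. The quantity that [1] uses to measure the benefit of reparameterization thus also governs its storage.

The lower bounds use both the determinism of the optimizer and the slack in Assumption 1. We do not prove them for randomized optimizers, or for an encoder that knows the final Hessian exactly. For spectra with $s(\tau)\gg k(\tau)+d/\tau$, a gap remains between Theorems 1 and 2. Theorem 1 assumes exact gradients, and we have not optimized the running time of the up-front phase.

## References

[1] A. DePavia, J. Cruzado, J. Liang, V. Charisopoulos, R. Willett. Faster adaptive optimization via expected gradient outer product reparameterization. arXiv:2502.01594.

[2] V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.

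[3] N. Vyas et al. SOAP: Improving and stabilizing Shampoo using Adam. arXiv:2409.11321.

[4] O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math., 1986.

[5] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.

[6] R. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. SIAM J. Numer. Anal., 1987.

[7] G. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. SIAM J. Numer. Anal., 1973.

[8] Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky. Comm. Pure Appl. Math., 2025.

[9] J. Lok, E. Rebrova. Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations. arXiv:2506.09394.

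[10] O. Balabanov, C. Ju, K. He, A. Jeendgar, M. Mahoney. Preconditioning via randomized range deflation (RandRAND). arXiv:2509.19747.

[11] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[13] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[14] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

[15] Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.

[16] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[17] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.

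[18] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827.

[19] J. Yu, M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.

[20] A. Yao. Coherent functions and program checkers. STOC, 1990.

[21] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inform. Theory, 2011.

[22] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[23] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.

[24] Z. Karnin, E. Liberty. Online PCA with spectral bounds. COLT, 2015.

## A Proofs

**Notation for proofs.** A Gaussian matrix has independent $N(0,1)$ entries. We write $\sigma_i$ for singular values in decreasing order, and $\operatorname{vol}(X)=\det(X^\top X)^{1/2}$. In the lower bounds, the output counts as a last query. Queries in the span of earlier ones are answered by linearity and otherwise ignored. Adversaries break ties by fixed measurable rules.

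Suppose $f(\theta)=\frac c2\theta^\top H\theta-b^\top\theta$ with $c>0$ and $b\ne0$. Minimizing $f$ along the line through $\hat\theta$ shows that (2) implies
$$(b^\top x)^2\ge\tfrac12\,b^\top H^{-1}b\qquad\text{for }x=\hat\theta/\|\hat\theta\|_H.\tag{3}$$

### A.1 Helper Lemmas

The first lemma is the Rademacher–Menshov decomposition. The second is a form of the Bernstein–Walsh inequality.

**Lemma 6.** *Let $E$ have $N$ columns. Suppose each row $j$ has a time $t(j)\in\{1,\dots,N+1\}$, with $E_{js}=0$ for $s\ge t(j)$. If for every $t$ the submatrix $\{j:t(j)>t\}\times\{s\le t\}$ has norm at most $\delta$, then $\|E\|\le\delta\lceil\log_2(N+1)\rceil$.*

*Proof.* Group the entries with $s<t(j)$ by the leading binary digit in which $s-1$ and $t(j)-1$ differ. Within a group, entries with the same higher digits form a block of one of the given submatrices. Distinct blocks share no row or column, so each group has norm at most $\delta$. ∎

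**Lemma 7.** *For $0<a\le1/4$ there is a probability measure $\omega_a$ with positive density on $[a,1]$ such that $\omega_a([u,1])\le2\sqrt{a/u}$, and every nonzero polynomial $q$ of degree at most $N$ satisfies*
$$\ln|q(0)|\le\int\ln|q|\,d\omega_a+3N\sqrt a .$$

*Proof.* Put $z(w)=\frac{1+a}2-\frac{1-a}4(w+w^{-1})$ and $w_0=\frac{1-\sqrt a}{1+\sqrt a}$, so that $z(w_0)=0$. For $|\phi|\le\pi$ we have $z(e^{i\phi})=a+(1-a)\sin^2(\phi/2)\ge\phi^2/\pi^2$. The Poisson kernel at $w_0$ equals $\sqrt a/z(e^{i\phi})$. Let $\omega_a$ be the image of the Poisson measure under $z$.

The function $w^Nq(z(w))$ is a polynomial, so the logarithm of its modulus is subharmonic. This gives the inequality, since $\ln(1/w_0)\le3\sqrt a$. Finally,
$$\omega_a([u,1])\le\frac1\pi\int_0^\pi\frac{\sqrt a\,d\phi}{\max\{u,\phi^2/\pi^2\}}\le2\sqrt{a/u}.\qquad∎$$

The next lemma is the standard Gaussian conditioning argument; see [21].

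**Lemma 8.** *A deterministic procedure adaptively observes products $G^\top u$ and $Gv_t$ with a Gaussian matrix $G$, where $v_1,v_2,\dots$ are orthonormal. Let $\mathcal U_t$ be the span of the vectors $u$ used before $v_t$. On an enlarged probability space there are independent standard Gaussian vectors $\xi_t$ with $Gv_t-\xi_t\in\mathcal U_t$.*

*Proof.* Each observation is a linear function of $G$ selected by the earlier observations. By induction, given the past, the component of $G$ orthogonal to the observed functionals is standard Gaussian. Hence $\Pi_{\mathcal U_t}^\perp Gv_t$ is conditionally standard Gaussian on $\mathcal U_t^\perp$. Add an independent standard Gaussian on $\mathcal U_t$ to obtain $\xi_t$. ∎

**Lemma 9.** *Let $\Xi\in\mathbb R^{r\times N}$ be Gaussian, with $4\mid r$ and $N\le r/4$. Put $\psi(x)=x-1-\ln x$ and $\Psi=\sum_i\psi(\sigma_i(\Xi)^2/r)$. Then*
$$\prod_i\max\Big\{1,\frac{\sqrt r}{2\sigma_i(\Xi)}\Big\}\le e^{\Psi},\qquad\mathbb E\,e^{r\Psi/4}\le e^{N^2}.$$

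*Proof.* The first claim holds because $\psi\ge0$, and $\psi(x)\ge-\ln(2\sqrt x)$ for $x\le1/4$. With $u=r/4$, the Wishart density gives
$$\mathbb E\,e^{r\Psi/4}=\prod_{i=0}^{N-1}\Big(\frac re\Big)^{u}\frac{\Gamma(u-i/2)}{\Gamma(2u-i/2)}.$$
The reciprocal of the gamma ratio is
$$\prod_{j=0}^{u-1}(u+j-i/2)\ge e^{-i}\prod_{j=0}^{u-1}(u+j)\ge\tfrac12e^{-i}(4u/e)^u.$$
So the expectation is at most $\prod_{i<N}2e^i\le e^{N^2}$. ∎

We also use the following bound [22]. For $r\le n$, all singular values of an $r\times n$ Gaussian matrix lie within $\sqrt r+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$.

### A.2 Proof of Theorem 1

Write $k=k(\tau)$ and $s=s(\tau)$. If $k=0$, nothing is stored and only the last paragraph below is needed.

**Few pivots suffice.** Let $R=A-A\langle\mathbb R^J\rangle$, $Y=(R-\tau I)_+$ and $\Phi=\operatorname{tr}Y$. Adding index $i$ replaces $R$ by $R^{1/2}(I-uu^\top)R^{1/2}$, where $u=R^{1/2}e_i/\sqrt{R_{ii}}$. The nonzero eigenvalues of this matrix are those of the compression of $R$ to $u^\perp$. Since $R\preceq\tau I+Y$, the potential $\Phi$ drops by at least $u^\top Yu$.

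If $i$ is drawn with probability $R_{ii}/\operatorname{tr}R$, as in [8], then $\mathbb E\,u^\top Yu=\operatorname{tr}(RY)/\operatorname{tr}R$. From $R\preceq A$ we get $\operatorname{rank}Y\le s$ and $\operatorname{tr}R\le\Phi+\tau s$. Therefore
$$\operatorname{tr}(RY)=\operatorname{tr}Y^2+\tau\Phi\ge\Phi(\Phi+\tau s)/s,$$
and some index reduces $\Phi$ by at least $\Phi/s$. Step 2 thus ends with $|J|\le\lceil s\ln(d\kappa)\rceil$ and $\|R\|\le2\tau$.

**The stored matrix.** The matrix $B_0=A^{-1/2}U$ has at most $k$ columns, is supported on $J$, and has entries in $[-1,1]$. This gives the bound on $S$.

By step 3, $B_0^\top AB_0=I$ and $A-A\langle\operatorname{range}B_0\rangle\preceq3\tau I$. Rounding gives $\|A^{1/2}(B-B_0)\|\le1/(10\sqrt\kappa)$. Hence $0.81I\preceq B^\top AB\preceq1.21I$. The choice $c=-B_0^\top Ax$ gives $\|x+Bc\|_A\le2\sqrt\tau\|x\|$.

**Optimization.** For $x\perp\operatorname{range}B$ we have $x^\top\nabla^2F\,x=\min_c\|x+Bc\|^2_{\nabla^2f}$, with $\nabla^2f$ taken at the inner minimizer. So $F$ is $1$-strongly convex and $8\tau$-smooth. By [23, Proposition 4], Nesterov's method with gradient errors of norm at most $\zeta$ satisfies
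$$\sqrt{F(w_t)-\min F}\le\big(1-(8\tau)^{-1/2}\big)^{t/2}\sqrt{2(F(0)-\min F)}+\sqrt2\,t\zeta.\tag{4}$$

Let $g=\|\nabla f(0)\|$ and $\Delta=f(0)-\min f$, so that $g^2/(4\kappa)\le\Delta\le g^2/2$. A suitable $t=O(\sqrt\tau)$ and $\zeta=g/(12t\sqrt\kappa)$ give $F(w_t)-\min f\le\Delta/4$.

The inner Hessian lies between $0.81I$ and $2.42I$. Stop each inner solve when its gradient has norm at most $\zeta/(3\kappa)$. This yields $\nabla F$ within $\zeta$ and leaves an inner gap below $\Delta/4$. By (4), all outer iterates and extrapolated points have norm $O(g)$. So the inner gradient at $c=0$ is $O(\kappa g)$, and each inner solve takes $O(\log(2\kappa))$ steps. ∎

### A.3 Proof of Theorem 3

Let $L$ be an integer larger than a suitable absolute constant, and set
$$\Lambda=L^{10},\qquad Q=\Lambda^L,\qquad M=(\Lambda Q)^2,\qquad\rho=L^{-4}.$$
We show that $\{I\preceq A\preceq10M^LI\}$ has no quadratic $(S,T)$-scheme when
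$$n\ge M^3Q^L,\qquad S\le n^2/M^4,\qquad T+1\le Q^L.\tag{5}$$

This implies the theorem. Put $\tau'=\min\{\tau,n^2\}$. If $\tau'$ is bounded, there is nothing to prove. Otherwise take the largest $L$ with $M^{L+6}\le\tau'$. Then $10M^L\le\tau$, $n\ge M^3Q^L$ and $\ln\tau'=20L^2\ln L+O(L\ln L)$. So both $M^4$ and $\sqrt{\tau'}/Q^L$ are at most $e^{O(L\ln L)}\le W(\tau)$.

**The hard matrix.** Let $P=\lceil2M\ln M\rceil$, $z_p=(1+1/M)^{-p}$ and $r=4\lfloor n/(8LP)\rfloor$. Then
$$z_P\le1/M,\qquad LPr\le n/2,\qquad n/r\le L^3M.\tag{6}$$
A *level* is a matrix $K=\frac1nG^\top DG$. Here $G$ stacks $P$ independent Gaussian blocks $G_p\in\mathbb R^{r\times n}$, and $D=\bigoplus_{p=1}^Pz_pI_r$. Call the level *bounded* if $\|G\|\le3\sqrt n$, in which case $\|K\|\le9$.

Take independent levels $K_1,\dots,K_L$, put $K_0=0$, and let
$$A=I+\sum_{\ell=1}^LM^\ell K_\ell.$$
With probability above $1/2$ all levels are bounded, and then $A\preceq10M^LI$. By (6), $\operatorname{tr}A^{-1}\ge n/2$.

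**Low-energy directions are expensive.** Call vectors $y_1,\dots,y_m$ *low for $K$* if the distances $h_j=\operatorname{dist}(y_j,\operatorname{span}(y_1,\dots,y_{j-1}))$ are positive and
$$y_j^\top Ky_j\le4h_j^2/(\rho^2M)\quad\text{for all }j.$$

**Lemma 10.** *Let $1\le m\le n/M^2$. Suppose a deterministic procedure makes at most $2mQ$ products with a level $K$ and outputs $m$ vectors. The probability that $K$ is bounded and the output is low is at most $\exp(-mn/(8L^3))$.*

*Proof.* Add the outputs as queries, orthonormalize and pad. This gives $N=3mQ\le r/4$ orthonormal queries, which form the columns of $V$. Reveal both $u_t=Gv_t$ and $G^\top Du_t$. By Lemma 8,
$$GV=\Xi+DGVC,$$
where $\Xi$ is Gaussian and $C$ is strictly upper triangular. Write $R(z)=(I-zC)^{-1}$ and $R_p=R(z_p)$. Block $p$ of this identity reads $G_pV=\Xi_pR_p$.

Let $\Psi_p$ be the quantity in Lemma 9 for $\Xi_p$. We have $rM\ge n/L^3$ and $PN^2\le mn/(8L^3)$. Markov's inequality gives
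$$\Pr\Big[\sum_p\Psi_p>mM\Big]\le e^{PN^2-rmM/4}\le e^{-mn/(8L^3)}.$$
Suppose now that $\sum_p\Psi_p\le mM$, that $K$ is bounded, and that the output $Y=[y_1,\dots,y_m]$ is low. We derive a contradiction.

Choose $X\in\mathbb R^{N\times m}$ so that $VX$ is an orthonormal basis of $\operatorname{range}Y$. Complete it to an orthogonal matrix $[X,X_\perp]$. Since $\det R(z)=1$, Jacobi's complementary minor identity gives
$$q(z):=\det(X^\top R(z)X)=\det(I-zX_\perp^\top CX_\perp).$$
Thus $\deg q\le N$, $q(0)=1$ and $|q(z)|\le\operatorname{vol}(R(z)X)$.

Put $E_p=\frac1m\sum_j\|G_py_j\|^2/h_j^2$. Since the output is low, $\sum_pz_pE_p\le4nL^8/M$. By Hadamard's inequality and AM–GM,
$$\operatorname{vol}(G_pVX)=\operatorname{vol}(G_pY)/\operatorname{vol}(Y)\le E_p^{m/2}.$$
Lemma 9 then gives $\operatorname{vol}(R_pX)\le e^{\Psi_p}(4E_p/r)^{m/2}$.

We extend this bound to $z=(1+\eta)z_p$ with $0\le\eta\le1/M$. We have $R(z)=F^{-1}R_p$, where $F=(1+\eta)I-\eta R_p$ has determinant one. Since $\|\Xi_pR_p\|\le3\sqrt n$, Lemma 9 gives $\sigma_i(R_p)\le6\sqrt{n/r}\,\chi_i$ for numbers $\chi_i\ge1$ with $\prod_i\chi_i\le e^{\Psi_p}$.

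The product of the $m$ largest singular values of $F^{-1}$ equals the product of the $N-m$ largest singular values of $F$. By (6), this is at most
$$\big(1+7\sqrt{n/r}/M\big)^Ne^{\Psi_p}\le e^{m+\Psi_p}.$$
Therefore
$$\ln|q(z)|\le m+2\Psi_p+\tfrac m2\ln(4E_p/r)\qquad\text{for }z\in[z_p,z_{p-1}].\tag{7}$$

Let $a=L^{12}/M$, so that $3N\sqrt a\le m$. Draw $\zeta\sim\omega_a$ and, independently, $\beta\in[1/2,1]$ with $\ln\beta$ uniform. Lemma 7 applied to $q(\beta\,\cdot)$ gives $0\le m+\mathbb E\ln|q(\beta\zeta)|$.

The variable $\beta\zeta$ lies in $[a/2,1]$, and its logarithm has density at most $1/\ln2$. So the probability $\pi_p$ that it falls in $[z_p,z_{p-1}]$ is at most $2/M$, and vanishes unless $z_p\ge a/4$. Consequently
$$\sum_p\pi_p\Psi_p\le2m,\qquad\sum_p\pi_p\frac{4E_p}r\le\frac{32}{Mar}\sum_pz_pE_p\le\frac{128}L.$$
By (7) and Jensen's inequality, $0\le6m+\frac m2\ln(128/L)$. This is false for large $L$. ∎

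**An exact oracle that hides the softer levels.** Assume that a scheme satisfies (5). Fix an $M^{-L}$-net $\mathcal N$ of the unit ball with $\ln|\mathcal N|\le n\ln(3M^L)\le nL^3$.

A *run* is specified by the stored string, an index $i\in[n]$, and lists $\mathcal T_0,\dots,\mathcal T_{L-1}$ of points of $\mathcal N$. It maintains subspaces $\mathcal K_\ell$, initially $\operatorname{span}\mathcal T_\ell$. It also maintains
$$B=I+M^LK_L+\sum_{\ell<L}M^\ell K_\ell\langle\mathcal K_\ell\rangle$$
and a matrix $H$, initially equal to $B$.

When query $t$ arrives, let $v_1,\dots,v_{t-1}$ be the earlier queries after Gram–Schmidt in the $H$ inner product. Let $\mathcal E$ be the set of $x$ in the span of the first $t$ queries with $\|x\|_H\le1$, for the current $H$. Level $\ell<L$ is *exposed* if some $y\in\mathcal N$ satisfies
$$\operatorname{dist}(y,\mathcal E)\le M^{-L},\qquad\operatorname{dist}(y,\mathcal K_\ell)\ge\rho M^{-\ell/2}.$$
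While some level is exposed, the run performs the following steps.

1. Take the highest exposed level $\ell$, and add such a point $y$ to $\mathcal K_\ell$.
2. The matrix $B$ increases by some $aa^\top$. Increase $H$ by $\hat a\hat a^\top$, where $\hat a=a-\sum_{s<t}(a^\top v_s)Hv_s$.
3. If $Q^\ell$ points have now been added at level $\ell$ in this run, halt. We say that the run *overflows at level $\ell$*.

When no level is exposed, the query is answered according to $f(\theta)=\frac{49}{72}\theta^\top H\theta-\theta(i)$. After the last query, write $A-B$ as a sum of PSD rank-one terms and process each as in step 2, with the sum taken over all queries.

Since $\hat a^\top v_s=0$ for $s<t$, no update changes an earlier answer. Until it halts or answers its last query, the run uses $K_L$ only on the queries. For $\ell<L$, it uses $K_\ell$ only on $\mathcal K_\ell$.

**Lemma 11.** *Suppose all levels are bounded. At all times, $\frac{25}{36}H\preceq B\preceq\frac{49}{36}H$. Every point $y$ added at level $\ell-1$ satisfies $y^\top K_\ell y\le4M^{-\ell}$.*

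*Proof.* Since $H\succeq I$, the set $\mathcal E$ lies in the unit ball. If level $\ell$ is not exposed, then by (1) every $x\in\mathcal E$ satisfies
$$\operatorname{dist}(x,\mathcal K_\ell)\le2\rho M^{-\ell/2},\qquad M^\ell x^\top(K_\ell-K_\ell\langle\mathcal K_\ell\rangle)x\le36\rho^2.\tag{8}$$
So $x^\top(A-B)x\le36L\rho^2$ on $\mathcal E$ whenever a query is answered.

Let $a_j$ be the $j$th update vector, and let $t(j)$ be the query during which it appears. The final updates get the time after the last query. Put $E_{js}=a_j^\top v_s$ for $s<t(j)$, and zero otherwise.

The terms $a_ja_j^\top$ with $t(j)>t$ sum to at most the value of $A-B$ when query $t$ is answered. Lemma 6 therefore gives
$$\|E\|\le6\rho\sqrt L\,\lceil\log_2(Q^L+1)\rceil\le1/6.$$
For any $x$, the vector $(a_j^\top x-\hat a_j^\top x)_j$ equals $E\,(v_s^\top Hx)_s$. By Bessel's inequality its norm is at most $\|x\|_H/6$. Thus $\big|\|x\|_B-\|x\|_H\big|\le\|x\|_H/6$, which is the first claim.

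When $y$ is added at level $\ell-1$, either $\ell=L$ or level $\ell$ is not exposed. Choose $x\in\mathcal E$ within $M^{-L}$ of $y$. Then $M^\ell x^\top K_\ell x\le x^\top Bx+36\rho^2\le2$. Hence $M^{\ell/2}\|y\|_{K_\ell}\le\sqrt2+3M^{-L/2}\le2$. ∎

**Some list must fill.** Give list $\ell$ the capacity $m_\ell=\Lambda^\ell m_0$, where $m_0=Q^L\lfloor n/(M^3Q^L)\rfloor$. Then $Q^\ell$ divides $m_\ell$, and $n/(2M^3)\le m_\ell\le n/M^2$.

Suppose all levels are bounded, and use the string that encodes $A$. Start from empty lists and repeat the following step until some list is full. Choose an $i$ whose run overflows, say at level $\ell$, and append to $\mathcal T_\ell$ the $Q^\ell$ points that this run added at that level.

Such an $i$ always exists. Otherwise every run finishes with $B=A$, and Lemma 11 gives $A\preceq\frac{49}{36}H\preceq2A$. Each run is then an execution of the scheme on an admissible quadratic. By (3), its normalized output $x_i$ satisfies $x_i(i)^2\ge(A^{-1})_{ii}/4$, so $\sum_ix_i(i)^2\ge n/8$.

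However, no point was added at level $0$ in these runs. By (8), $|x_i(i)|\le\|\Pi_{\operatorname{span}\mathcal T_0}e_i\|+2\rho$. Hence $\sum_ix_i(i)^2\le2m_0+8\rho^2n<n/8$, a contradiction. So with probability above $1/2$, some list fills.

**No list is likely to fill.** Suppose that $\mathcal T_{\ell-1}$ fills first, and put $m=m_{\ell-1}$. By Lemma 11 and the definition of exposure, its $m$ points are low for $K_\ell$.

Let the *record* consist of three items:

- the stored string;
- the index and overflow level of each chosen run;
- the contents of $\mathcal T_0,\dots,\mathcal T_{\ell-2}$.

There are at most $\sum_jm_j/Q^j\le2m_0$ chosen runs, and the recorded lists hold at most $2m/\Lambda$ points. The logarithm of the number of possible records is therefore at most
$$S+2m_0\ln(nL+1)+\frac{2m}{\Lambda}\,nL^3\le\frac{mn}{16L^3}.$$

Given the record and all levels other than $K_\ell$, we can reconstruct $\mathcal T_{\ell-1}$ by going through the chosen runs in order. If a run overflowed below level $\ell-1$, copy its points from the record. Otherwise, execute it again.

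Each execution needs at most $Q^\ell$ new products with $K_\ell$. For $\ell<L$, the products on $\mathcal T_\ell$ are already known, because the runs that created this list are among those executed. The total number of products is at most
$$Q^\ell\sum_{j\ge\ell-1}m_j/Q^j\le2mQ.$$

For a fixed record and fixed other levels, this is a deterministic procedure, which we abort if it exceeds that budget. By Lemma 10 and a union bound over records, $\mathcal T_{\ell-1}$ fills first with probability at most $e^{-mn/(16L^3)}$. The sum over $\ell$ is below $1/2$. This contradiction proves Theorem 3. ∎

### A.4 Proof of Theorem 4

Put $t_0=T+1$. We may assume $t_0\le\sqrt\tau/300$. Let $a=10^4/\tau$, $\omega=\omega_a$ and $\nu=\delta_0+\omega$.

Split the support of $\nu$ into $I_0=\{0\}$ and intervals $I_1,\dots,I_{P-1}$ of positive length. Choose them so that $1+\tau z$ is at most $1.1$ times its infimum $\mu_p$ on each $I_p$. Then $\mu_0=1$ and $\mu_p\le2\tau$, and we can take $P=O(\ln\tau)=O(\ln d)$.

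Assume also that $t_0\le k/(6P)$. We derive a contradiction. Let $N=t_0\lfloor k/(6Pt_0)\rfloor\ge k/(12P)$. Let $G$ be Gaussian with $d$ columns and $P$ blocks of $6N$ rows. Put
$$Z=G/\sqrt d,\qquad D=\bigoplus_p\mu_pI_{6N},\qquad A=I+Z^\top DZ,\qquad\delta=\frac1{10\sqrt P\,\lceil\log_2(N+1)\rceil}.$$
With probability at least $0.9$, the singular values of $Z$ lie in $[0.9,1.1]$. In that case $A$ belongs to the class in the theorem.

**The adversary.** We call the optimizer $N/t_0$ times, with one Hessian and different linear terms.

The adversary keeps a subspace $\mathcal U_p$ of each block $\mathbb R^{6N}$. It identifies $\mathcal U_p$ isometrically with a space of functions in $L^2(\nu;\ell^2)$ supported on $I_p$. It also keeps a subspace $\mathcal K\subseteq\bigoplus_p\mathcal U_p$, on which it reads $G^\top$. All these spaces start at zero.

To *insert* a function $\varphi$, it enlarges each $\mathcal U_p$ by at most one dimension so as to contain $\mathbf 1_{I_p}\varphi$, and adds $\varphi$ to $\mathcal K$. A *new coordinate* is a coordinate of $\ell^2$ in which all functions used so far vanish.

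At the start of each call, the adversary inserts the function $h$ that equals one in a new coordinate and zero in the others.

Queries are orthonormalized across all calls, giving the columns $v_1,v_2,\dots$ of $V$. On query $v_t$, set $\varepsilon_t=\Pi_{\mathcal K}^\perp Zv_t$ and $E=[\varepsilon_1,\dots,\varepsilon_t]$. The adversary then makes *corrections*, by a rule in the spirit of online PCA [24]. Suppose that some block $p$ contains a unit vector $y'$, orthogonal to all earlier corrections, with $\|E^\top y'\|>\delta/\sqrt{\mu_p}$.

1. Choose a unit vector $u$ in block $p$ orthogonal to $y'$, to $\mathcal U_p$ and to the columns of $E$. The correction is $y=(y'+u)/\sqrt2$.
2. The component of $y$ orthogonal to $\mathcal U_p$ has norm at least $1/\sqrt2$. Add its direction to $\mathcal U_p$, identified with $\nu(I_p)^{-1/2}\mathbf 1_{I_p}$ in a new coordinate.
3. Add $y$ to $\mathcal K$ and recompute $\varepsilon_t$.

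When no such $y'$ remains, put $w_t=Zv_t-\varepsilon_t\in\mathcal K$ and insert $(1+\tau z)w_t(z)$. Abort if the number of corrections reaches $N$. Then $\dim\mathcal U_p\le3N$ throughout, so the blocks have room for every step.

At the end, define a block-diagonal matrix $D'$. On $\mathcal U_p$ it is the compression of multiplication by $1+\tau z$, and on the rest of block $p$ it is $\mu_pI$. Then $D\preceq D'\preceq1.1D$ and $D'w_t=(1+\tau z)w_t$. Define
$$\hat Z=Z-EV^\top,\qquad H=I+\hat Z^\top D'\hat Z,\qquad f(\theta)=\frac{\theta^\top H\theta}{2\cdot0.81}-h^\top\hat Z\theta,$$
where $h$ belongs to the call in question.

The adversary can answer according to $f$ online. Indeed, $\hat Zv_t=w_t$, so $Hv_t=v_t+\hat Z^\top D'w_t$. Moreover, $\hat Z^\top\varphi$ is known as soon as $\varphi$ is inserted, because all later columns of $E$ are orthogonal to $\varphi$.

**The objective is admissible.** In block $p$, complete the corrections to an orthonormal basis. A correction made during query $t$ is orthogonal to the final $\varepsilon_s$ for all $s\ge t$. The stopping rule bounds the submatrices in Lemma 6 by $\delta/\sqrt{\mu_p}$. Summing over blocks gives $\|D^{1/2}E\|\le1/10$.

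Since $A\succeq I$, it follows that $0.81A\preceq H\preceq1.1\cdot1.21A$. So $f$ satisfies Assumption 1. On the singular value event above, we also have $\sigma_{\min}(\hat Z)\ge1/2$.

**Corrections cost bits.** Let $X$ be the sum of $\|\Pi_{\mathcal K}^\perp Gv_t\|^2$ over all queries, each term evaluated when the query arrives. For a fixed stored string, Lemma 8 bounds $X$ by a $\chi^2$ variable with at most $kN$ degrees of freedom. So $\mathbb Ee^{X/4}\le2^{kN/2}$.

By a union bound, with probability at least $1-1/e$ we have $X\le4(kN+S+1)$ for every string. Fix a $G$ with this property and with the singular value bound, and use the string that encodes $A$.

A correction $y_j$ in block $p_j$ satisfies $\|E^\top y_j\|^2>\delta^2/(2\mu_{p_j})$ when it is made. Split this quantity between the earlier columns and the current one. The corrections are orthonormal, so the contributions of earlier columns sum over $j$ to at most $\sum_s\|\varepsilon_s\|^2$. The contribution of the current column is at most the decrease of $\|\varepsilon_t\|^2$ in step 3. Together these sum to at most $X/d$. Hence
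$$\sum_j\frac1{\mu_{p_j}}\le\frac{8(kN+S+1)}{\delta^2d}<\frac N{2\tau}.$$
The last step uses $\delta^{-2}=O(\ln^3d)$, $N\ge k/(12P)$, and the hypotheses with $c$ small.

In particular, there are fewer than $N$ corrections, so the adversary never aborts. Moreover, the corrections made during some call satisfy
$$\sum_j\frac1{\mu_{p_j}}<\frac{t_0}{2\tau}.\tag{9}$$
Fix that call. None of its corrections lies in block $0$.

**This call fails.** Let $b=\hat Z^\top h$. There is a $\theta$ with $\|\theta\|\le2$ and $\hat Z\theta=\mathbf 1_{I_0}h$. It has $b^\top\theta=1$ and $\|\theta\|_H^2\le5$, so $b^\top H^{-1}b\ge1/5$.

Let $x$ be the normalized output and $w=\hat Zx\in\mathcal K$. From (3) and $w^\top D'w\le1$ we get
$$|\langle h,w\rangle|\ge\frac1{\sqrt{10}},\qquad\int\|w(z)\|^2\,d\omega\le\frac1{\tau a}=10^{-4}.\tag{10}$$

Delete all coordinates used before this call, and mark the result with a bar. Each query adds to $\mathcal K$ an existing element multiplied by $1+\tau z$. Therefore
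$$\bar w(z)=q(z)h(z)+\sum_jq_j(z)\bar y_j(z)$$
for polynomials $q$ and $q_j$ with $\deg q\le t_0$. The sum runs over the corrections of this call, all of which vanish at $0$. By (10), $|q(0)|\ge1/\sqrt{10}-0.01>0.3$.

Fix $p\ge1$ and $z\in I_p$. Each $\bar y_j(z)$ with $p_j=p$ has an entry of size at least $(2\omega(I_p))^{-1/2}$ in a coordinate where $h$ and the earlier corrections vanish. So the volume spanned by these vectors and $h(z)$ is at least the product of those entries. Replacing $h(z)$ by $\bar w(z)$ multiplies the volume by $|q(z)|$. Hadamard's inequality now gives
$$|q(z)|\le\|w(z)\|\prod_{j:\,p_j=p}\sqrt{2\omega(I_p)}\,\|y_j(z)\|.$$
Each $y_j$ has unit norm in $L^2(\nu;\ell^2)$. By Jensen's inequality and (10),
$$\int\ln|q|\,d\omega\le\ln0.01+\ln\sqrt2\,\sum_j\omega(I_{p_j}).$$

For $p\ge1$ we have $\inf I_p\ge\mu_p/(2\tau)$ and $\mu_p\le2\tau$. Lemma 7 then gives $\omega(I_p)\le400\sqrt\tau/\mu_p$. By (9), the last sum is at most $200t_0/\sqrt\tau<1$. Also $3t_0\sqrt a\le1$. Lemma 7 therefore yields $\ln0.3\le\ln0.01+2$, which is false. ∎

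### A.5 Proofs of Theorem 2 and Corollary 5

*Proof of Theorem 2.* Let $k=k(\tau)$. We may assume $k\ge1$ and $\tau\ge16$. The class $\mathcal A(\lambda)$ contains every $A$ with $I\preceq A\preceq\tau I$ and $\operatorname{rank}(A-I)\le k$.

If $k\le cd/(\tau\ln^4d)$, then $k(k+d/\tau)\le2kd/\tau$. Theorem 4, applied with $\tau/2$, gives the claim.

Otherwise $k(k+d/\tau)=O(k^2\ln^4d)$. Restrict the scheme to matrices $A_0\oplus I_{d-k}$ and objectives $f_0(\theta)+\frac12\|\theta'\|^2$. This gives a quadratic scheme in dimension $k$, to which Theorem 3 applies. In both cases the logarithmic factors are absorbed into $W(d\kappa)$. ∎

*Proof of Corollary 5.* Here $k(\tau)=d\tau^{-1/\alpha}+O(1)$ and $s(\tau)=O_\alpha\big((d\tau^{-1/\alpha}+d/\tau)\ln d\big)$. When $k(\tau)\ge1$, the storage thresholds in Theorems 1 and 2 are therefore both $d^{2\pm o(1)}\tau^{-1/(2\gamma)}$.

Theorem 1 with $\tau=\min\{\kappa,d^{o(1)}(d^2/S)^{2\gamma}\}$ attains the second term. At $\tau_0=d^{2\alpha/(\alpha+2)}$ we have $k(\tau_0)=\sqrt{\tau_0}+O(1)$, so conjugate gradients attains the first term [4].

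For the lower bound, apply Theorem 2 with $\tau=\min\{\tau_0,d^{-o(1)}(d^2/S)^{2\gamma}\}$, for which $k(\tau)\ge\sqrt\tau-1$. If this $\tau$ is below $16$, the claim is trivial. ∎
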